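# Cutting in Rounds: Cut-based Estimation of Bounded-Hop Leakage with Provable Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To choose a circle of trust in an online social network, a user must estimate the probability $\ell$ that a message reaches unwanted targets within $\delta$ hops. Dinh, Shen and Thai write their two-hop constraints in terms of $h=-\ln(1-\ell)$, which we call the *risk*. For more hops they propose a cut-based estimate that has no accuracy guarantee. Sampling, in turn, does not determine $h$ when $1-\ell$ is exponentially small.

We ask whether cuts determine the risk. For every fixed $\delta$, we show that the expected weight of one random minimum cut is within a constant factor of $h$. Choosing the cut over a constant number of rounds brings the factor arbitrarily close to one. For fixed $\delta$ and $\epsilon>0$, this gives a randomized polynomial-time $(\delta+\epsilon)$-approximation of the risk on every network, and a $(1+\epsilon)$-approximation when $\delta\le3$. Unless NP $\subseteq$ BPP, no approximation scheme exists for any $\delta\ge4$. The method also gives randomized approximation schemes for the logarithm of two-terminal unreliability in acyclic networks of bounded depth, and for the logarithm of the number of independent sets in a bipartite graph.

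**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Circle of trust, length-bounded cuts, unreliability, approximate counting

## 1. INTRODUCTION

A post in an online social network rarely stays with its first readers. Dinh, Shen and Thai [5] therefore introduced the *Maximum Circle of Trust* (MCT) problem, in which a user selects an audience subject to limits on leakage. For two hops, taking logarithms makes these limits linear. For more hops, they bound the leakage by packing disjoint *pseudo-cutsets*, which are sets of edges meeting every short path to the target.

A small example shows the limits of such a packing. Dana has $d$ friends. Each sees her post with probability $1/d$ and then mentions it to Eve with probability $1/d$, so the leakage is at most $1/d$. Every pseudo-cutset has at least $d$ edges, and so contains a transmitting edge with probability above $0.63$. At most two pseudo-cutsets are disjoint. Hence no packing certifies a bound below $0.39$.

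Sampling handles this example but fails at the other extreme. If Dana has thousands of unwanted readers, the chance that none of them hears may be exponentially small. An estimate of $\ell$ then cannot distinguish a risk of $100$ from a risk of $10{,}000$. This leads to our question: *do pseudo-cutsets determine the risk at every scale, and can they be used to compute it?*

The main idea is to build the cut in rounds, observing part of the randomness after each round. Our contributions are as follows.

- We prove that the risk is within a factor depending only on $\delta$ of the expected minimum weight of a pseudo-cutset under Poisson weights (Theorem 1).
- We define a cutting game whose value approximates the risk arbitrarily well. The number of rounds depends only on $\delta$ and the accuracy (Theorem 2).
- For fixed $\delta$ and $\epsilon$, we approximate the risk in randomized polynomial time within $\delta+\epsilon$, and within $1+\epsilon$ if $\delta\le3$ (Theorems 3 and 4). We apply this to bipartite independent sets and to MCT.
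- Assuming NP $\not\subseteq$ BPP, we show that three hops is the exact limit for approximation schemes. Under the Unique Games Conjecture as well, the linear growth in $\delta$ is necessary (Theorem 6).

Section 2 defines the problem, and Section 3 relates the risk to cuts. Sections 4 and 5 give the algorithms and the hardness results. Section 6 discusses related work, and Section 7 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1 Leakage Model

We use the Sharing-Mentioning Leakage model of [5] with its Facebook rule. We are given a loopless directed graph, a source $s$, a target set $T\not\ni s$, and a circle $C\subseteq N(s)\setminus T$. Each edge $(u,v)$ has a *sharing channel*, present with probability $a_{uv}$, and a *mentioning channel*, present with probability $p_{uv}$. The channels are independent and the probabilities are rational.

A *leakage path* goes from $s$ to $T$ through at most $\delta$ channels and has no interior vertex in $\{s\}\cup T$. It starts with a sharing channel into $C$ and uses at least one mentioning channel. Our results hold whether or not it may repeat vertices. Let $\ell$ be the probability that all channels of some leakage path are present.

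In a variant in [5], the two channels of an edge are mutually exclusive. This reduces to our model: on edges not leaving $s$, replace $a_{uv}$ by $a_{uv}/(1-p_{uv})$, with $0/0=0$. On those edges sharing is redundant whenever mentioning is present.

### 2.2 Problem Definition

PROBLEM 1 (RISK ESTIMATION). *Estimate $h=-\ln(1-\ell)$. An $\alpha$-approximation runs in polynomial time and returns a number in $[h/\alpha,h]$ with probability at least $3/4$. An approximation scheme provides a $(1+\epsilon)$-approximation for each fixed $\epsilon>0$.*

An $\alpha$-approximation determines $\ell$ within a factor $\alpha$, and $1-\ell$ within a power $\alpha$.

We work in a more general setting. Let $X$ be a set of $m$ elements, where $e$ is present independently with probability $q_e$. We are given a list of *hyperedges*, which are subsets of $X$ of size at most $L$. A set is *safe* if it contains no hyperedge, and
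$$h=-\ln\Pr[\text{the present set is safe}].$$
For leakage, the elements are channels, the hyperedges are leakage paths, and $L=\delta$. The list has polynomial length when $\delta$ is fixed.

We delete *sure* elements, those with $q_e=1$, from $X$ and from all hyperedges. If a hyperedge becomes empty then $h=\infty$, so assume that none does. Put $\lambda_e=-\ln(1-q_e)$ and $\Lambda=\sum_e\lambda_e$. Note that $\Lambda$ is at most the input length.

Give each element $e$ an independent Poisson number of *tokens* with mean $\lambda_e$, and write $\xi\sim\mathrm{Poi}(\lambda)$ for the vector of counts. Its support is distributed as the present set. We write $h(\lambda)$ for the risk, and call a collection of tokens safe if its support is safe.

Let $\kappa(\xi)$ be the least number of tokens whose removal makes $\xi$ safe. In a network, this is the minimum $\xi$-weight of a pseudo-cutset of channels, where sure channels cannot be cut.

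## 3. CUT-BASED ESTIMATION OF THE RISK

### 3.1 Three Lemmas

Call $e$ *critical* for a safe set $S$ if $S\cup\{e\}$ is unsafe. Let $b(S)$ be the sum of $\lambda_e$ over the critical elements, and define
$$D(\lambda)=\mathbb E[\,b(\operatorname{supp}\xi)\mid \xi\text{ is safe}\,].$$
The first lemma adapts the random-order argument of Paturi, Pudlák and Zane [17].

LEMMA 1. *We have $D(\lambda)\le Lh(\lambda)$. Moreover, $h(\theta\lambda)\ge\theta^Lh(\lambda)$ for $0<\theta\le1$.*

PROOF. Let tokens of $e$ arrive at rate $\lambda_e$, and let $S_t$ be the support at time $t$. This finite Markov chain leaves the safe sets at rate $b(S_t)$. Hence
$$\mathbf 1[S_t\text{ safe}]\exp\Big(\int_0^t b(S_r)\,dr\Big)$$
is a martingale of mean one. Taking $t=1$ and applying Jensen's inequality gives
$$h(\lambda)\ge\int_0^1\mathbb E[\,b(S_t)\mid S_1\text{ safe}\,]\,dt.$$

If $e$ is critical for $S_1$, at most $L-1$ elements of $S_1$ witness this. Given the final token counts, arrival times are independent and uniform. So all the witnesses have arrived by time $t$ with probability at least $t^{L-1}$. The integrand is therefore at least $t^{L-1}D(\lambda)$, which proves the first claim.

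Next, $\frac{d}{d\theta}\Pr[S_\theta\text{ safe}]=-\mathbb E[b(S_\theta);S_\theta\text{ safe}]$. Thus
$$\theta\frac{d}{d\theta}h(\theta\lambda)=D(\theta\lambda)\le Lh(\theta\lambda),$$
and $h(\theta\lambda)/\theta^L$ is nonincreasing. □

LEMMA 2. *For any intensities $\mu$, any $\eta\in(0,1)$, and any random token vector $\zeta$,*
$$h((1-\eta)\mu)\le \mathrm{KL}(\zeta\,\|\,\mathrm{Poi}(\mu))+\ln(1/\eta)\,\mathbb E\kappa(\zeta),$$
*where KL denotes relative entropy between distributions.*

PROOF. Draw $\xi\sim\mathrm{Poi}(\mu)$ and discard each token with probability $\eta$. The result has law $\mathrm{Poi}((1-\eta)\mu)$. Given $\xi$, it is safe with probability at least $\eta^{\kappa(\xi)}$. Hence $h((1-\eta)\mu)\le-\ln\mathbb E\eta^{\kappa(\xi)}$. Now apply the Gibbs variational inequality
$$-\ln\mathbb E\exp(-F(\xi))\le\mathrm{KL}(\zeta\|\xi)+\mathbb EF(\zeta)$$
with $F=\ln(1/\eta)\kappa$. □

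We next describe an ideal filter that keeps the tokens safe. It is used only in the analysis.

Assign each element to one of $J$ *phases*. We take $J=1$ except when using the acyclic networks of Section 4.3. If $e$ has phase $j$, its tokens arrive at rate $\lambda_e$ during $I_e=(j-1,j]$. Each token carries an independent uniform mark $U\in[0,1]$.

Let $Z(t,S)$ be the probability that $S$, together with all tokens arriving after time $t$, is safe. If $S$ is safe, then $Z(t,S)\ge\exp(-\Lambda)$. Now let $S_t$ be the support of the tokens that the filter has kept by time $t$, and set
$$\rho_e(t)=\frac{Z(t,S_t\cup\{e\})}{Z(t,S_t)}\in[0,1].$$
The filter keeps a token $(e,t,U)$ exactly when $U\le\rho_e(t-)$. Finally, put
$$\psi(r)=r\ln r-r+1,\qquad f_e(t)=\mathbb E\psi(\rho_e(t)).$$
On $[0,1]$, the function $\psi$ is convex and decreases from $\psi(0)=1$ to $\psi(1)=0$.

LEMMA 3. *The kept tokens are almost surely safe. Each $\rho_e$ is a martingale, each $f_e$ is nondecreasing, and*
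$$\sum_e\lambda_e\int_{I_e}f_e(t)\,dt=h,\qquad \sum_e\lambda_ef_e(J)=D(\lambda).\tag{1}$$

PROOF. The rates $\lambda_e\rho_e$ are those of the Doob transform. So $(S_t)$ has the law of the unfiltered support process conditioned on being safe at time $J$.

It follows that $\rho_e(t)$ is the conditional probability, given the past, that $S_J\cup\{e\}$ is safe. It is therefore a martingale, and $f_e$ is nondecreasing by convexity. Also, $\psi(\rho_e(J))$ is the indicator that $e$ is critical for $S_J$. This gives the second identity.

For the first, let $V=-\ln Z$. The backward equation gives $\partial_tV=\sum\lambda_e(\rho_e-1)$, where the sum is over the current phase. In addition, $V(t,S_t)$ jumps by $-\ln\rho_e$ at rate $\lambda_e\rho_e$. Its total drift is thus $-\sum\lambda_e\psi(\rho_e)$. Since $V(0,\emptyset)=h$ and $V(J,S_J)=0$, integrating proves the identity. □

### 3.2 A Single Random Cut

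THEOREM 1. *For $\xi\sim\mathrm{Poi}(\lambda)$,*
$$\frac1L\,\mathbb E\kappa(\xi)\le h\le 3\ln(L+1)\,\mathbb E\kappa(\xi).$$

PROOF. By the martingale property, $\mathbb E[1-\rho_e(t)]=f_e(J)$ for every $t$. The filter therefore discards $D(\lambda)\le Lh$ tokens in expectation, and what remains is safe. This proves the lower bound.

For the upper bound, take $\mu=\lambda$, $\zeta=\xi$ and $\eta=1/(L+1)$ in Lemma 2. Then use Lemma 1 and $(1-\eta)^{-L}<3$. □

### 3.3 Cutting in Rounds

Fix positive integers $K$ and $M$, a number $\eta\in(0,1)$, and a price $A$. Put $\mu=(1-\eta)\lambda$. Each phase is played in $K$ rounds, giving $R=JK$ rounds in total.

In a round, each element $e$ of the current phase has $M$ *slots*. Its $i$th slot has cost
$$c_{e,i}=\frac{\mu_e}{K}\Big(\psi\big(\tfrac{i-1}{M}\big)-\psi\big(\tfrac iM\big)\Big).$$
A round has three steps.

1. The player closes any set of slots and pays their costs.
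2. Each slot of $e$ receives an independent Poisson number of tokens with mean $\mu_e/(KM)$. Tokens in closed slots vanish, and the others are *admitted*.
3. The player removes any of the newly admitted tokens at price $A$ each.

The tokens remaining after the last round must be safe. Let $\mathrm{val}_A$ be the minimum expected payment. By backward induction, extra randomness independent of future rounds does not lower this value.

The costs $c_{e,i}$ are nonnegative and nonincreasing in $i$. Hence leaving a fraction $r$ of the slots of $e$ open costs at least $(\mu_e/K)\psi(r)$. Equality holds when the open slots are the first $rM$.

THEOREM 2. *If $A\ge\ln(1/\eta)$, then*
$$(1-\eta)^{2L}h\le\mathrm{val}_A\le\Big(1+\frac{AL}{2\eta K}\Big)h+\frac{A\Lambda}{M}.$$

PROOF. *Lower bound.* Fix a strategy. Given the history and the closed slots, the numbers of tokens admitted in a round are independent Poisson variables with means $\mu_er_e/K$, where $r_e$ is the open fraction. Their relative entropy with respect to Poisson variables with means $\mu_e/K$ is $\sum_e(\mu_e/K)\psi(r_e)$. This is at most the closing cost of that round.

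Let $\zeta$ count all admitted tokens. By the chain rule, convexity and data processing, $\mathrm{KL}(\zeta\|\mathrm{Poi}(\mu))$ is at most the expected total closing cost. The player also removes at least $\kappa(\zeta)$ tokens. By Lemmas 2 and 1, the expected payment is at least
$$h((1-\eta)^2\lambda)\ge(1-\eta)^{2L}h.$$

*Upper bound.* We couple the game with the filter, letting each round last $1/K$ time units. A token with mark $U\le1-\eta$ goes to slot $\lceil MU/(1-\eta)\rceil$. Tokens with larger marks are seen only by the filter. The slot counts then have the required law.

In a round starting at time $t_0$, the player leaves open the first $\lceil M\rho_e(t_0)\rceil$ slots of $e$. At the end of the round, the player removes each admitted token that the filter discarded. Every remaining token was kept by the filter, so the strategy is feasible.

The expected closing cost for $e$ in this round is at most $(\lambda_e/K)f_e(t_0)$. Since $f_e$ is nondecreasing, (1) bounds the total expected closing cost by $h$.

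A removed token arriving at time $t$ satisfies
$$\rho_e(t-)<U\le(1-\eta)\rho_e(t_0)+1/M.\tag{2}$$
To count these tokens, we use the following inequality for $r\in(0,1]$ and $r'\in[0,1]$:
$$\big((1-\eta)r-r'\big)_+\le\frac{\psi(r')-\psi(r)-\psi'(r)(r'-r)}{2\eta}.\tag{3}$$
If $r'\ge r$, it follows from convexity. Otherwise put $y=r-r'$. Since $\psi''\ge1/r$ on $(0,r]$, the numerator is at least $y^2/(2r)$. Then (3) follows from $y-\eta r\le y^2/(4\eta r)$.

Apply (3) with $r=\rho_e(t_0)$ and $r'=\rho_e(t)$, conditionally on the history at $t_0$. The linear term has mean zero by the martingale property. If $r=0$, then $r'=0$ almost surely and there is no contribution. Consequently,
$$\mathbb E\big((1-\eta)\rho_e(t_0)-\rho_e(t)\big)_+\le\frac{f_e(t_0+1/K)-f_e(t_0)}{2\eta}.$$

Now integrate over time and marks in (2), and sum over the rounds. The differences telescope, so the expected number of removals is at most
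$$\frac1{2\eta K}\sum_e\lambda_ef_e(J)+\frac\Lambda M\le\frac{Lh}{2\eta K}+\frac\Lambda M,$$
by (1) and Lemma 1. Multiplying by $A$ and adding the closing cost completes the proof. □

The additive term is made small by increasing $M$, which adds no rounds. So the number of rounds needed does not depend on the size of the network.

## 4. ALGORITHMS FOR RISK ESTIMATION

### 4.1 Mathematical Programming Approach

Call the vector of slot counts in one round a *batch*. Draw $n$ independent batches for each round. In the *sampled game*, each round uses a uniformly random one of its $n$ batches. Let $\widehat{\mathrm{val}}_A$ be the value of this game.

LEMMA 4.
$$\mathbb E\,|\widehat{\mathrm{val}}_A-\mathrm{val}_A|\le 2R(A+1)(\Lambda+1)\sqrt{\frac{2(m(M+1)+1)}{n}}.$$

PROOF. Let $v_k(S)$ be the optimal remaining cost in the original game after round $k$, when the surviving support is the safe set $S$. Then $v_R=0$. Closing every slot shows that $0\le v_k\le\Lambda$. Also,
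$$v_{k-1}(S)=\min_B\{c(B)+\mathbb E_w\,g_k(S,B,w)\}.$$
Here $B$ is the set of closed slots, $c(B)$ is its cost, and $w$ is the batch. The function $g_k$ is the minimum of the removal payment plus $v_k(S')$, over removals that leave a safe support $S'$.

There are at most $2^{m(M+1)}$ pairs $(S,B)$. For each of them, $0\le g_k\le G(w):=A|w|+\Lambda$, where $|w|$ is the number of tokens in the batch. Moreover, $(\mathbb EG^2)^{1/2}\le(A+1)(\Lambda+1)$.

For $Q$ functions bounded in absolute value by $G$, the expected largest error of their $n$-sample means is at most $2\sqrt{2\ln(2Q)\,\mathbb EG^2/n}$. This is the standard consequence of symmetrization and the sub-Gaussian maximal inequality [3].

Taking minima and averages does not increase a uniform error. So, by backward induction, the two game values differ by at most the sum of these largest errors over the $R$ rounds. □

The sampled game is a covering program. We regard slots of different rounds as distinct, and write $k(\sigma)$ for the round of slot $\sigma$. A *history* is a sequence $\pi\in[n]^k$ of batch choices, and $\pi|_j$ is its prefix of length $j$. For $k\ge k(\sigma)$, let $w^\pi_\sigma$ be the number of tokens in $\sigma$ under $\pi$. Call $\sigma$ *occupied* if this number is positive.

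Let $x(\pi,\sigma)$ indicate closing $\sigma$, and let $y(\pi,\sigma)$ indicate removing all its tokens. Removing only some of them is never useful. The program is
$$\begin{aligned}
\text{minimize}\quad&\sum_\sigma\Big(\sum_{|\pi|=k(\sigma)-1}\frac{c_\sigma}{n^{|\pi|}}\,x(\pi,\sigma)+\sum_{|\pi|=k(\sigma)}\frac{Aw^\pi_\sigma}{n^{|\pi|}}\,y(\pi,\sigma)\Big)\\
\text{subject to}\quad&\sum_{\sigma\in P}\big(x(\pi|_{k(\sigma)-1},\sigma)+y(\pi|_{k(\sigma)},\sigma)\big)\ge1,\qquad x,y\ge0.
\end{aligned}\tag{4}$$
There is a constraint for every full history $\pi\in[n]^R$ and every set $P$ obtained from a hyperedge by choosing one occupied slot for each of its elements.

The 0/1 solutions describe the feasible deterministic strategies, so the integer optimum is $\widehat{\mathrm{val}}_A$. Each hyperedge gives at most $n^R(KM)^L$ constraints.

### 4.2 Approximation Algorithm

Given $\epsilon\in(0,1/4]$ and a tolerance $\gamma>0$, set
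$$\eta=\frac{\epsilon}{2L},\quad A_0=\ln\frac1\eta,\quad A=\frac{A_0}{\epsilon},\quad K=\Big\lceil\frac{AL}{2\eta\epsilon}\Big\rceil,\quad M=1+\Big\lceil\frac{2A\Lambda}{\gamma}\Big\rceil.$$
By Lemma 4 and Markov's inequality, we can choose $n$ polynomial in the input length and $1/\gamma$ so that, with probability at least $0.9$, the sampling error is at most $\gamma/2$ at both prices $A_0$ and $A$. On this event, Theorem 2 gives
$$(1-\epsilon)h-\gamma\le\widehat{\mathrm{val}}_{A_0}\le\widehat{\mathrm{val}}_A\le(1+\epsilon)h+\gamma.\tag{5}$$
Let LP be the fractional optimum of (4) at the higher price $A$.

LEMMA 5. *If (5) holds, then with $\alpha=L$,*
$$(1-\epsilon)^2h/\alpha-\gamma\le\mathrm{LP}\le(1+\epsilon)h+\gamma.\tag{6}$$
*If (4) has an integral optimal solution, then (6) holds with $\alpha=1$.*

PROOF. The upper bound and the last statement follow directly from (5).

For the lower bound, take an optimal fractional solution. Round each $x$ to one if $x\ge(1-\epsilon)/L$, and each $y$ to one if $y\ge\epsilon/L$. Round the other variables to zero. Every constraint contains a pair with $x+y\ge1/L$, so the result is feasible.

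Evaluate the rounded solution at the lower price $A_0=\epsilon A$. The closing cost has grown by a factor of at most $L/(1-\epsilon)$. The removal cost has grown by a factor of at most $(L/\epsilon)\epsilon=L$. Hence $\widehat{\mathrm{val}}_{A_0}\le L\cdot\mathrm{LP}/(1-\epsilon)$, and (5) gives the bound. □

```
Input : hyperedges, probabilities, phases, accuracy ε
Output: an estimate of h
1  Estimate ℓ by ℓ' with relative error ε (Karp–Luby–Madras)
2  if ℓ' ≤ 1/2 then return −ln(1−ℓ') / (1+3ε)
3  Set γ = ε/(2L) and draw n batches for each round
4  Solve the linear program (4)
5  return LP / (1+3ε)
```
**Algorithm 1: Cutting in Rounds**

THEOREM 3. *For fixed $L$ and $\epsilon>0$, the risk of a hypergraph with hyperedges of size at most $L$ has an $(L+\epsilon)$-approximation. In particular, for fixed $\delta$, the $\delta$-hop risk has a $(\delta+\epsilon)$-approximation.*

PROOF. Being unsafe is an explicit DNF event. So line 1 takes polynomial time and succeeds with probability at least $0.9$ [12].

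If $\ell'\le1/2$, then $\ell\le2/3$, and
$$|-\ln(1-\ell')-h|\le3|\ell'-\ell|\le3\epsilon h.$$
Otherwise $\ell\ge0.4$, so $h\ge1/2$ and $\gamma\le\epsilon h/L$. Then (6) gives
$$(1-3\epsilon)h/\alpha\le\mathrm{LP}\le(1+3\epsilon)h.$$

In both cases the ratio is at most $\alpha(1+3\epsilon)/(1-3\epsilon)$. The program has polynomial size because $R=O(JL^2\epsilon^{-3}\log(L/\epsilon))$ is constant. Computing its coefficients and the Poisson probabilities to polynomially many bits causes negligible error. Rescaling $\epsilon$ finishes the proof. □

### 4.3 Three Hops and Acyclic Networks

An *acyclic network of depth $J$* has vertices with levels in $\{0,\dots,J\}$, and every arc goes to a strictly higher level. Arcs are present independently and may be parallel. There is a source $s$ at level zero and a sink $o$. The hyperedges are the $s$–$o$ paths, so $h$ is the negative logarithm of the two-terminal unreliability.

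THEOREM 4. *The risk has an approximation scheme (a) on acyclic networks of any fixed depth, and (b) in the leakage model with $\delta\le3$, on every directed graph.*

PROOF. (a) Let the phase of an arc be the level of its head. By Lemma 5 and the proof of Theorem 3, it suffices to show that (4) has an integral optimal solution.

Put $d(v)=K\cdot\mathrm{level}(v)$. Build a network with a node $(v,\pi)$ for every vertex $v$ and every history of length $d(v)$. For each slot $\sigma$ of an arc $(u,v)$, and each history $\pi$ of length $k(\sigma)-1$, add the following arcs and their endpoints.

- An arc $(u,\pi|_{d(u)})\to(\sigma,\pi)$, representing $x(\pi,\sigma)$.
- An arc $(\sigma,\pi)\to(\sigma,\pi')$, representing $y(\pi',\sigma)$, for each one-step extension $\pi'$ of $\pi$ under which $\sigma$ is occupied.
- An infinite-capacity arc from each such $(\sigma,\pi')$ to every node $(v,\pi'')$ with $\pi''$ extending $\pi'$.

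These arcs are well defined because $d(u)<k(\sigma)\le d(v)$. An arc that represents a variable has that variable's objective coefficient as its capacity. For each sure arc $(u,v)$, add infinite-capacity arcs $(u,\pi|_{d(u)})\to(v,\pi)$.

Histories only get extended along a directed path. So any path from $(s,\emptyset)$ to a copy of $o$ is consistent with a single full history. It describes an $s$–$o$ path together with one occupied slot for each random arc. Conversely, every such choice gives a path in the new network.

Thus the constraints of (4) say exactly that the variables on every source–sink path sum to at least one. This is the minimum cut linear program, which has an integral optimum by the max-flow min-cut theorem.

(b) We reduce to (a). Create a node $u^1$ at level 1 for each $u\in C$. Create nodes $w^2$ and $w^3$ at levels 2 and 3 for each $w\notin\{s\}\cup T$. Put the sink at level 4. Use the following arcs, where $u\in C$, $z\in T$, and missing edges have probability zero.

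| Arc | Probability |
|---|---|
| $s\to u^1$ | $a_{su}$ |
| $u^1\to w^2$ | $p_{uw}$ |
| $u^1\to w^3$ | $a_{uw}$ |
| $u^1\to u^3$ and $w^2\to w^3$ | $1$ |
| $w^2\to o$, one for each $z$ | $a_{wz}$ |
| $w^3\to o$, one for each $z$ | $p_{wz}$ |

Each channel appears on at most one arc. The node $w^2$ is reached when $w$ hears a mention at hop two. The node $w^3$ is reached when $w$ hears the message in any way within two hops. A leak within three hops occurs exactly when a user of the first kind shares to a target, or a user of the second kind mentions to one. This is the event that $o$ is reached.

For $\delta=2$, omit the second and third rows. For $\delta=1$, the risk is zero. □

COROLLARY 1. *Let $i(G)$ be the number of independent sets of a bipartite graph $G$. For every fixed $\epsilon>0$, $\ln i(G)$ can be estimated with relative error $\epsilon$ in randomized polynomial time.*

PROOF. Join $s$ to each left vertex, and each right vertex to $o$, by arcs of probability $1/2$. Make the edges of $G$ sure arcs from left to right. The sink is unreachable exactly when the vertices whose random arcs are present form an independent set. So $h=|V(G)|\ln2-\ln i(G)$.

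Since $i(G)\ge2^{|V(G)|/2}$, we have $h\le\ln i(G)$. An error of $\epsilon h$ is therefore at most $\epsilon\ln i(G)$. □

### 4.4 Constructing the Circle

In MCT, target $j$ has a leakage threshold $\tau_j<1$. Let $h_j(C)$ be its risk. A circle is feasible if $h_j(C)\le\beta_j:=-\ln(1-\tau_j)$ for all $j$. Its *lost visibility* is the sum of $a_{su}$ over the non-target friends outside it.

THEOREM 5. *Fix $\delta$ and $\epsilon>0$, and suppose that all thresholds are positive. Let $\alpha=1$ if $\delta\le3$, and $\alpha=\delta$ otherwise. In time polynomial in the input length and $1/\min_j\tau_j$, one can find, with probability at least $3/4$, a circle $C$ such that*

- *$h_j(C)\le(2\alpha+\epsilon)\beta_j$ for all $j$, and*
- *its lost visibility is at most twice that of the best feasible circle.*

PROOF. Take $\gamma=\epsilon\min_j\beta_j$. For each target, build (4) for the circle of all non-target friends. The program for a smaller circle is obtained by dropping the constraints of paths that start with an excluded friend.

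We may assume that (6) holds for all targets and all circles of finite risk. Indeed, maximizing over circles in Lemma 4 only multiplies $Q$ by at most $2^{|N(s)|}$, and the expected errors can be summed over targets. A polynomial $n$ still suffices.

Introduce a variable $z_u\ge0$ for each non-target friend $u$, and add it to every constraint whose path starts with $u$. Minimize $\sum_u a_{su}z_u$, subject also to the objective of (4) for target $j$ being at most $(1+\epsilon)\beta_j+\gamma$. By (6), every feasible circle gives a solution whose value is its lost visibility.

Take an optimal solution and return $C=\{u:z_u<1/2\}$. Its lost visibility is at most $2\sum_u a_{su}z_u$. Doubling $x$ and $y$ gives a feasible solution of each target's program for $C$. In particular, no hyperedge of $C$ is empty. By (6), $h_j(C)\le2\alpha(1+O(\epsilon))\beta_j$. Rescale $\epsilon$. □

## 5. INAPPROXIMABILITY RESULTS

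The lower bounds follow from known hardness of covering problems.

THEOREM 6. *Assume NP $\not\subseteq$ BPP.*

*(a) For each $\delta\ge4$, the $\delta$-hop risk has no approximation scheme, even with one target.*

*(b) Assume also the Unique Games Conjecture. For $L\ge2$ and $\epsilon>0$, the hypergraph problem has no $(L-\epsilon)$-approximation. There is also a constant $c>0$ such that, for infinitely many $\delta$, the $\delta$-hop risk has no $c\delta$-approximation.*

PROOF. Give the elements positive integer weights $w_e$, and let $W$ be the minimum weight of a set meeting all hyperedges. Set $q_e=1-2^{-Bw_e}$. The present set is safe exactly when the absent set meets all hyperedges. This has probability between $2^{-BW}$ and $2^{m-BW}$, so
$$W-m/B\le\frac{h}{B\ln2}\le W.\tag{7}$$
For polynomially bounded weights, we can take $B$ polynomially large. Approximating $h$ is then at least as hard as approximating $W$, up to an arbitrarily small loss.

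(a) We use a vertex cover gadget in the manner of Baier et al. [2]. For each vertex $i$ of a cubic graph $G$, create a path $s\to u_i\to v_i\to o$ of three random edges $X_i,Y_i,Z_i$, each of weight one. Add sure two-edge paths with private midpoints from $s$ to each $u_i$, from each $v_i$ to $o$, and from $u_i$ to $v_j$ whenever $i$ and $j$ are adjacent. Edges leaving $s$ only share, and the other edges only mention. Take $C=N(s)$ and $T=\{o\}$.

A path of at most four edges uses at most one sure detour. So the minimal hyperedges are $\{X_i,Y_i\}$, $\{Y_i,Z_i\}$, and $\{X_i,Z_j\}$ for adjacent $i,j$.

A cover uses at least one element of each index $i$. If it uses exactly one, that element is $Y_i$. The indices contributing at least two elements therefore form a vertex cover of $G$. Conversely, given a vertex cover, choose $X_i$ and $Z_i$ on it and $Y_i$ elsewhere. Hence $W=|V(G)|+\mathrm{vc}(G)$, where vc is the vertex cover number.

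Vertex cover is APX-hard on cubic graphs [1], and there $\mathrm{vc}(G)\ge|V(G)|/2$. Thus (7) proves the claim for $\delta=4$. For larger $\delta$, append a sure path of length $\delta-4$ to $o$ and move the target to its end.

(b) Under the conjecture, vertex cover in $L$-uniform hypergraphs is NP-hard to approximate within $L-\epsilon$ [13]. Under the same conjecture, for infinitely many constants $l$, the minimum weight of an edge set meeting all source–sink paths of length at most $l$ in a directed graph is NP-hard to approximate within $\Omega(l)$ [16]. Standard rounding makes the weights polynomially bounded.

The first result and (7) give the hypergraph claim. For the second claim, make all edges mentioning edges and realize their integer lengths by padding with sure edges. Join a new source to the old one by a sure sharing edge. Now apply (7) with $\delta=l+1$. □

## 6. RELATED WORK

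The leakage model and the pseudo-cutset estimate are due to Dinh, Shen and Thai [5]. Reliability bounds from disjoint cuts are older; see Colbourn [4]. For fixed $\delta$, the leakage $\ell$ has a fully polynomial randomized approximation scheme by DNF counting [12]. Feng, Fu and Guo [8] recently obtained one for reachability without a hop limit. These guarantees determine $h$ only when $1-\ell$ is at least inverse polynomial.

Relative approximation of unreliability is #BIS-hard [8], meaning at least as hard as approximately counting bipartite independent sets [6]. The construction in Corollary 1 shows this already at depth three. We are not aware of an earlier approximation scheme for the logarithm of either quantity without further structural assumptions.

Non-existence probabilities in hypergraphs are commonly estimated by Janson's inequality [11] or by mean-field methods such as that of Kozma and Samotij [15]. These are sharp under conditions on degrees and overlaps, whereas Theorems 1–3 need only a bound on hyperedge size. For log-partition functions, Hazan and Jaakkola [9] give bounds by random optimization problems, and Ruozzi [18] proves the Bethe lower bound for log-supermodular models. Jain, Koehler and Risteski [10] give additive guarantees that are strongest for dense interactions.

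Our proofs use several known ideas. Lemma 1 follows the satisfiability coding argument [17]. The first identity in (1) is the standard entropy formula for a controlled Poisson process; see, for example, Klartag and Lehec [14]. Bounding correlations by telescoping along a martingale is familiar from stochastic localization [7] and correlation rounding [10]. Sampling and rounding multistage covering programs were developed by Swamy and Shmoys [19]. The new step is Theorem 2, which turns the risk into such a program with a constant number of stages and an error relative to the risk.

## 7. CONCLUDING REMARKS

Disjoint pseudo-cutsets can miss the risk by an unbounded factor. Under a fixed hop limit, a random minimum cut estimates it within a constant factor, and a cut chosen in rounds estimates it to any desired accuracy. Unless NP $\subseteq$ BPP, approximation schemes exist exactly for $\delta\le3$.

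The exponents in our running times are large, and we make no claim of practical speed. Two questions remain open. What is the best approximation ratio for each $\delta\ge4$? Does the logarithm of two-terminal unreliability have an approximation scheme without a bound on depth?
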